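# Sample-Dependent Delays: The Minimax Complexity of Nonconvex Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for asynchronous federated learning (AFL) usually treat delays as independent of the sampled data. We determine the cost of dropping this assumption. We consider $N\ge2$ arbitrarily heterogeneous clients with $L$-smooth nonconvex losses, gradient variance $\sigma^2$, and initial gap $\Delta$. Each client runs uninterruptible jobs of $K$ stochastic gradients, and delivery times may depend on every sample drawn so far. If the average staleness is at most $\tau$, with $\tau\ge4$, and $\epsilon^2/(L\Delta)$ is below an absolute constant, the dimension-free minimax number of rounds for finding an $\epsilon$-stationary point is

$$\Theta\left(\tau\left[N+\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{\sqrt K\epsilon^3}+\frac{L\Delta\sigma^2}{NK\epsilon^4}\right]\right).$$

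The $\epsilon^{-3}$ term is absent when delays are independent of the samples, and adding clients does not reduce it. We obtain matching bounds for every convex constraint on staleness. The upper bounds are attained by **PreFL**, which fixes the weight of each gradient before its samples are drawn. A tuning-free version keeps the optimal dependence on $\epsilon,N,K,\tau$ without knowing $L,\Delta,\sigma$, or $\tau$.

## 1. Introduction

AFL lets clients report at their own pace. To keep fast clients from dominating the model, many methods store the latest update of every client and give the stored updates equal weight (Gu et al., 2021; Wang et al., 2024). Yan et al. (2025) combine such buffers with momentum and normalization. Their method, AdaMasFL, aims at three properties together: arbitrary heterogeneity, no tuning, and linear speedup in the number of clients.

Their delay assumption restricts only the size of the delays, but their proofs also treat the delays as unrelated to the gradient noise. This can fail whenever a difficult sample produces both a large gradient and a long computation. Two obstacles then appear. 1) **Biased Buffers:** A stored gradient is reused until its successor arrives, so its total weight can depend on its own noise. Giving every arrival the same weight avoids this but favors fast clients. 2) **Missing Information:** The gradients still in transit may be exactly the informative ones, so the server cannot safely ignore even a small fraction of them.

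These obstacles lead to two questions:

*(i) Can arbitrary heterogeneity, tuning-free operation, and linear speedup coexist when delays depend on the samples?*
*(ii) What is the least that any algorithm must pay for this dependence?*

### 1.1. Main Contributions

We answer both questions in the model of Section 2. Write $\nu:=\sigma^2/(K\epsilon^2)$.

- We propose **PreFL**, which converges under sample-dependent delays with no bound on heterogeneity or gradient norms (Theorem 3.1). A bound on the average staleness suffices, and the algorithm need not know it.

- We prove matching lower bounds for all randomized algorithms, including those with arbitrary local updates (Theorem 4.1). Under an average-staleness constraint, linear speedup lasts until $N\asymp\nu$ for independent delays, but only until $N\asymp\sqrt\nu$ for sample-dependent delays.

- We also treat classical asynchronous SGD, with identical clients, $K=1$, one arrival per round, and no staleness constraint (Theorem 4.3). Under bounded variance, sample-dependent delays multiply the $\epsilon^{-4}$ term by $N$, for every algorithm.

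### 1.2. Related Work

For identical clients and independent delays, Mishchenko et al. (2022) and Koloskova et al. (2022) show that asynchrony affects only a lower-order term. For heterogeneous clients, Malenia SGD (Tyurin & Richtárik, 2023) and Ringleader ASGD (Maranjyan & Richtárik, 2025) have sharp time guarantees when computation speeds do not depend on the samples. The closest work on dependent delays is by Alistarh et al. (2018), who study SGD against an adaptive shared-memory scheduler, and Dahan et al. (2026), who analyze momentum under data-dependent delays. We seek the optimum over all algorithms, with heterogeneous clients.

Several ingredients come from earlier work. Bias caused by output-dependent running times is classical in simulation (Glynn & Heidelberger, 1990). Weights chosen before the observation are used in adaptive experiments (Hadad et al., 2021). Our normalized step follows Cutkosky & Mehta (2020). The hard instance combines the probabilistic chain of Arjevani et al. (2023), the odd–even splitting of Arjevani & Shamir (2015), and blockwise radial maps with smooth gates, as in Peng et al. (2026). All proofs needed here are given in full.

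## 2. Problem Setup

The clients minimize

$$f(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(\theta;\xi)],$$

starting from $\theta^1=0\in\mathbb R^d$. No relation among the $\mathcal D_i$ is assumed.

**Assumption 2.1** ($L$-Smoothness). Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2** (Stochastic Gradient). For all $i$ and $\theta$, the vector $\nabla F_i(\theta;\xi)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.

Time runs in rounds $t=1,\dots,T$. At the start of a round, every client without a running job starts one. A job draws $K$ fresh independent samples and evaluates one stochastic gradient with each. Its query points may depend on the algorithm's random seed, on everything delivered in earlier rounds, and on earlier replies within the job. Jobs cannot be interrupted.

At the end of each round, a *scheduler* selects the running jobs to be delivered, possibly none. A **causal** scheduler may inspect the instance and the entire past, including the samples of running jobs. It cannot see samples that have not been drawn. An **independent** scheduler fixes all delivery times independently of the samples.

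Let $b_i^t$ be the starting round of the latest job that client $i$ delivered before round $t$, with $b_i^t=0$ if there is none. Its staleness is $\tau_i^t:=t-b_i^t$.

**Assumption 2.3** (Staleness Budget). Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)=1$. For some $\tau\ge4$, almost surely,

$$\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\varphi(\tau_i^t/\tau)\le1.$$

The choice $\varphi(x)=x$ says that the average staleness is at most $\tau$. Define

$$B_\varphi(v):=\min\{B\ge1:B\varphi(B)\ge v\}.$$

Let $T^\star_{\rm causal}$ be the least $T$ for which some algorithm outputs $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$, in every dimension, for all instances and causal schedulers satisfying Assumptions 2.1–2.3. Define $T^\star_{\rm ind}$ likewise for independent schedulers. The symbols $c,C,\asymp$ involve only absolute constants.

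## 3. Pre-Weighted AFL

### 3.1. Algorithm Design

Buffers can be biased even when delays are tiny. Freeze the model and let the noise be $\pm\sigma$ with equal probability. Suppose a job lasts two rounds after a positive sample and one round after a negative sample. Staleness never exceeds three, yet the long-run average noise in every buffer is $\sigma/3$. Averaging over more clients or rounds does not remove it.

**Pre**-weighted **F**ederated **L**earning (PreFL) avoids this bias through three rules.

**Weights Fixed in Advance.** The server keeps a nondecreasing clock $s_t$. A job $\mathcal J$ started by client $i$ in round $t$ receives the interval $I(\mathcal J)=(s_{b_i^t},s_t]$. Its weight in block $j$ is

$$w_j(\mathcal J):=|I(\mathcal J)\cap(j-1,j]|.$$

These weights are known before the job draws its samples. The intervals of a client tile the clock axis, so its weights in each completed block sum to one, whatever its speed.

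**Staleness Clock.** The clock stays within $1/B$ of the average timestamp of the latest delivered jobs. This controls the squared weights without any knowledge of $\tau$.

**Completed Blocks.** The server uses each client's latest completed block. It steps only when the average number of blocks by which clients lag is at most $1/\varphi(B)$.

---
**Algorithm 1** PreFL: Procedures at Central Server

1. **Require:** number of steps $R$, step length $\gamma$, parameter $B\ge1$, and $\varphi$. Set $r=1$ and $s_0=0$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Set $n_i=\lfloor s_{b_i^t}\rfloor$ for all $i$.
4. &emsp;**if** $\min_in_i\ge1$ and $\frac1N\sum_i(r-n_i)\le1/\varphi(B)$ **then**
5. &emsp;&emsp;Set $c^r=\frac1N\sum_i\sum_{\mathcal J}w_{n_i}(\mathcal J)g(\mathcal J)$, where $\mathcal J$ ranges over the delivered jobs of client $i$.
6. &emsp;&emsp;Set $\theta^{r+1}=\theta^r-\gamma c^r/\|c^r\|$, with $0/0=0$, and increase $r$ by one.
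7. &emsp;&emsp;If $r=R+1$, return a uniformly random element $\hat\theta$ of $\theta^1,\dots,\theta^R$.
8. &emsp;Set $s_t=\min\{r,\ \frac1B+\frac1N\sum_is_{b_i^t}\}$.
9. &emsp;Send $\theta^r$ to every client that starts a job.

---
**Algorithm 2** PreFL: Procedures at Client $i$

1. Receive $\theta$ and draw fresh samples $\xi_1,\dots,\xi_K$.
2. Send $g(\mathcal J)=\frac1K\sum_k\nabla F_i(\theta;\xi_k)$.

---

The server needs two vectors per client: the latest completed block and the partial sum of the next one.

### 3.2. Theoretical Analysis of PreFL

The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold with a causal scheduler, and let*

$$T\ge4\tau\big(\varphi^{-1}(N)+2BR\big).$$

*Then PreFL stops by round $T$, and*

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{\Delta}{\gamma R}+\frac{5L\gamma}2+\frac{4\sigma}{\sqrt{NKB}}+\frac{7\sigma}{\sqrt{KB\varphi(B)}}.\tag{1}$$

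*For an independent scheduler, the last term can be omitted.*

Substitution gives a guarantee that requires no problem parameters.

**Corollary 3.2.** *In Theorem 3.1, take $\gamma=R^{-1/2}$ and $B=\max\{B_\varphi(R/K),R/(NK)\}$. Then*

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{\Delta+3L+11\sigma}{\sqrt R}.$$

*For $\varphi(x)=x$, it suffices that $T\ge4\tau N+8\tau\max\{R,\ R^{3/2}/\sqrt K,\ R^2/(NK)\}$.*

## 4. Limits of AFL under Sample-Dependent Delays

### 4.1. Instance Design

The hard objective has order $L\Delta/\epsilon^2$ hidden directions, which must be discovered in sequence. Only a fraction of order $1/\nu$ of the jobs contain a sample that reveals the next direction. The scheduler simply lets these jobs take longer.

Suppose ordinary jobs take about $\tau$ rounds and informative jobs take about $\tau B$. The informative jobs then consume a share of order $B\varphi(B)/\nu$ of the staleness budget. Each discovery can therefore be delayed by order $\tau B_\varphi(\nu)$ rounds, however many clients there are.

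### 4.2. Theoretical Analysis of the Minimax Complexity

Our main theorem is proved in Appendix C.

**Theorem 4.1.** *Let $N\ge2$, $K\ge1$, $0<\epsilon^2\le cL\Delta$, and $\nu=\sigma^2/(K\epsilon^2)$. For every $\varphi$ and $\tau$ as in Assumption 2.3,*

$$T^\star_{\rm causal}\asymp\tau\left[\varphi^{-1}(N)+\frac{L\Delta}{\epsilon^2}\Big(B_\varphi(\nu)+\frac\nu N\Big)\right],$$

$$T^\star_{\rm ind}\asymp\tau\left[\varphi^{-1}(N)+\frac{L\Delta}{\epsilon^2}\Big(1+\frac\nu N\Big)\right].$$

*PreFL, with suitable parameters, attains both bounds.*

Thus dependence costs exactly the replacement of $1$ by $B_\varphi(\nu)$. For fixed positive $L,\Delta,\sigma$, the tuning-free choice in Corollary 3.2 has the optimal dependence on $\epsilon,N,K,\tau$.

**Example 4.2.** For $\varphi(x)=x^\alpha$ with $\alpha\ge1$, we have $B_\varphi(\nu)=\max\{1,\nu^{1/(1+\alpha)}\}$. When $\nu\ge1$, linear speedup ends at $N\asymp\nu^{\alpha/(1+\alpha)}$. The case $\alpha=1$ gives the formula in the abstract. For $\varphi(x)=2^x-1$, we have $B_\varphi(\nu)\asymp\log(2+\nu)$.

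Analyses of asynchronous SGD often count arrivals and impose no staleness budget. The next theorem, proved in Appendix D, covers that setting.

**Theorem 4.3.** *Let the clients be identical, let $K=1$, and let a causal scheduler deliver exactly one job per round. Drop Assumption 2.3 and keep Assumptions 2.1–2.2. Suppose the noise has $L^p$ norm at most $\sigma$ at every point, where $p\in[2,\infty]$, and put $1/p+1/p'=1$. For $0<\epsilon^2\le cL\Delta$, the minimax number of rounds $T^\star$ satisfies*

$$c\,\frac{NL\Delta}{\epsilon^2}\Big[1+\Big(\frac\sigma\epsilon\Big)^{p'}\Big]\le T^\star\le C\,\frac{L\Delta}{\epsilon^2}\Big[N+N\Big(\frac\sigma\epsilon\Big)^{p'}+\frac{\sigma^2}{\epsilon^2}\Big].$$

For $p=2$ the bounds match, and $N$ workers need order $N$ times as many gradients as one worker. With independent delays, $O(L\Delta(N\epsilon^{-2}+\sigma^2\epsilon^{-4}))$ arrivals suffice (Mishchenko et al., 2022; Koloskova et al., 2022). Even almost surely bounded noise leaves an unavoidable term $NL\Delta\sigma/\epsilon^3$.

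## 5. Comparisons with Existing AFL Methods

Table 1: Guarantees without a heterogeneity bound, up to constants. Here $Q=L\Delta/\epsilon^2$, $\varphi(x)=x$, and $S$ is the number of buffers that AdaMasFL reads per round. The second row uses fixed computation times and $K=1$.

| Algorithms | Complexity | Sample-Dependent Delays | Problem Parameters Needed |
|---|---|---|---|
| AdaMasFL | $\frac{(\Delta+L+\sigma)^4}{SK\epsilon^4}$, plus terms in maximum and average delay | Not analyzed | None |
| Malenia, Ringleader | $Q(\tau_{\max}+\tau_{\rm avg}\nu/N)$ | Not analyzed | Yes |
| **PreFL**, tuned | $\tau[N+Q(1+\sqrt\nu+\nu/N)]$ | Yes | $L,\Delta,\sigma$ |
| **PreFL**, tuning-free | Same dependence on $\epsilon,N,K,\tau$ | Yes | None |
| **Lower bound** | $\tau[N+Q(1+\sqrt\nu+\nu/N)]$ | Yes | All may be known |

When $\tau\asymp N/S$, our $\epsilon^{-4}$ term has the $SK$ speedup stated by Yan et al. (2025). When $\tau\gg N/S$, Theorem 4.1 rules out that speedup, even for independent delays. Their leading term must therefore be read as requiring order $S$ fresh updates per round.

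## 6. Conclusions

We determined the minimax complexity of nonconvex AFL with bounded variance and causal sample-dependent delays, up to absolute constants, for every convex staleness budget. Arbitrary heterogeneity, tuning-free operation, and linear speedup can coexist, but the speedup ends at fewer clients than under independent delays.

PreFL uses the shape $\varphi$ of the budget, and its tuning-free version does not have the optimal dependence on $L,\Delta,\sigma$. The sharp rate for heterogeneous clients with lighter-tailed noise remains open.

## References

Alistarh, D., De Sa, C., and Konstantinov, N. The convergence of stochastic gradient descent in asynchronous shared memory. *PODC*, 2018.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

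Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Dahan, T., Reshef, R., Goldstein, S., and Levy, K. Y. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

Glynn, P. W. and Heidelberger, P. Bias properties of budget constrained simulations. *Operations Research*, 1990.

Gu, X., Huang, K., Zhang, J., and Huang, L. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.

Koloskova, A., Stich, S. U., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

Maranjyan, A. and Richtárik, P. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

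Mishchenko, K., Bach, F., Even, M., and Woodworth, B. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Tyurin, A. and Richtárik, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.

Wang, X., Sun, Y., Wai, H.-T., and Zhang, J. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv preprint, 2024.

Yan, W., Zhong, X., Wang, X., and Zhang, Y.-J. A. Momentum-driven adaptivity: Towards tuning-free asynchronous federated learning. *ICML*, 2025.

## A. Technical Lemmas

Convexity and $\varphi(0)=0$ give $\varphi(ax)\ge a\varphi(x)$ for $a\ge1$, and the reverse inequality for $0\le a\le1$. We use these facts throughout.

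**Lemma A.1.** *If $\theta^{r+1}=\theta^r-\gamma c^r/\|c^r\|$ and $e^r=c^r-\nabla f(\theta^r)$, then*

$$\frac1R\sum_{r=1}^R\|\nabla f(\theta^r)\|\le\frac\Delta{\gamma R}+\frac{L\gamma}2+\frac2R\sum_{r=1}^R\|e^r\|.$$

*Proof.* We have $\langle\nabla f(\theta^r),c^r/\|c^r\|\rangle\ge\|c^r\|-\|e^r\|\ge\|\nabla f(\theta^r)\|-2\|e^r\|$. Insert this in the smoothness inequality and sum over $r$. ∎

Let $\zeta(\mathcal J)$ be $g(\mathcal J)$ minus the client's exact gradient at the model used by $\mathcal J$.

**Lemma A.2.** *Under a causal scheduler, suppose each bounded scalar $a(\mathcal J)$ is determined before $\mathcal J$ draws its samples. Summing over all started jobs, delivered or not,*

$$\mathbb E\Big\|\sum_{\mathcal J}a(\mathcal J)\zeta(\mathcal J)\Big\|^2\le\frac{\sigma^2}K\,\mathbb E\sum_{\mathcal J}a(\mathcal J)^2.$$

*Proof.* Order the pairs $(t,i)$ lexicographically, with a zero summand when client $i$ starts no job in round $t$. Given everything that precedes a job's samples, its model and coefficient are fixed. Its noise has conditional mean zero and second moment at most $\sigma^2/K$. The summands are therefore orthogonal martingale differences. ∎

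## B. Proof of Theorem 3.1

Put $\lambda=1/\varphi(B)$, so that $\lambda\le1/B\le1$. Let $r_t$ be the value of $r$ in Line 8 of round $t$, with $r_0=1$. Both $r_t$ and $s_t$ depend only on the delivery times. Since $b_i^t<t$ is nondecreasing in $t$, induction shows that $s_t$ is nondecreasing.

### B.1. Analysis of the Number of Rounds

In this subsection we fix a schedule and ignore the stopping rule. Call round $t$ *good* if $\frac1N\sum_i\varphi(\tau_i^t/\tau)\le2$. Let $\Phi(t)$ count the good rounds up to $t$. Assumption 2.3 gives $\Phi(T)\ge T/2$.

Set $\delta_i^t=\Phi(t)-\Phi(b_i^t)$. If $t'\le t$ is the last good round, then $\delta_i^t\le(t'-b_i^t)_+\le\tau_i^{t'}$. If there is no such round, then $\delta_i^t=0$. Hence $\frac1N\sum_i\varphi(\delta_i^t/(2\tau))\le1$ for every $t$.

With $W=2\tau B$ and $t_0=2\tau\varphi^{-1}(N)$, it follows that

$$\frac1N\sum_i\delta_i^t\le2\tau,\qquad\max_i\delta_i^t\le t_0,\qquad\frac1N\sum_i\lfloor\delta_i^t/W\rfloor\le\lambda.\tag{2}$$

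The first bound is Jensen's inequality. The third uses $\varphi(\delta/(2\tau))\ge\lfloor\delta/W\rfloor\varphi(B)$.

Define $x_0=0$ and $x_r=t_0+2Wr$ for $r\ge1$. For $x\in[x_{r-1},x_r)$, let

$$\hat r(x)=r,\qquad h(x)=r-1+\min\{1,(x-x_{r-1})/W\}.$$

The function $h$ is nondecreasing and $1/W$-Lipschitz. It satisfies $h\le\hat r$, $h(W)=1$, and $h(x_r-W)=r$ for $r\ge1$. We prove by induction that

$$r_t\ge\hat r(\Phi(t)),\qquad s_t\ge h(\Phi(t)).\tag{3}$$

Both hold at $t=0$. The first inequality needs an argument only when $r_{t-1}=r$ and $\hat r(\Phi(t))=r+1$. In that case $\Phi(t)\ge x_r$, so the induction hypothesis gives

$$n_i\ge\lfloor h(x_r-\delta_i^t)\rfloor.$$

By (2), $x_r-\delta_i^t\ge W$, and thus $n_i\ge1$. Let $k=\lfloor\delta_i^t/W\rfloor$. If $k<r$, then $x_r-\delta_i^t\ge x_{r-k}-W$, so $r-n_i\le k$. The last inequality is trivial if $k\ge r$. By (2), the test in Line 4 succeeds, and $r_t=r+1$.

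For the second inequality,

$$\frac1B+\frac1N\sum_is_{b_i^t}\ge\frac1B+h(\Phi(t))-\frac{2\tau}W=h(\Phi(t)).$$

Also $r_t\ge h(\Phi(t))$, which proves (3). Since $\Phi(T)\ge T/2\ge x_R$, all $R$ steps occur by round $T$.

### B.2. Analysis of the Weights

From now on, sums range over the jobs started before PreFL stops. All their timestamps are at most $R$.

Consider a job started by client $i$ in round $t$, and put $b=b_i^t$. Telescoping the square and using $b_i^u\le b$ for $u\le t$ gives

$$|I(\mathcal J)|^2\le2\sum_{u=b+1}^t(s_u-s_{u-1})(s_u-s_b)\le2\sum_{u=b+1}^t(s_u-s_{u-1})(s_u-s_{b_i^u}).$$

The ranges $(b,t]$ are disjoint for different jobs of one client. Line 8 ensures $\sum_i(s_u-s_{b_i^u})\le N/B$. Therefore, on every sample path,

$$\sum_{\mathcal J}\sum_jw_j(\mathcal J)^2\le\sum_{\mathcal J}|I(\mathcal J)|^2\le\frac{2NR}B.\tag{4}$$

### B.3. Analysis of the Estimation Error

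Let $n_{i,r}$ be the value of $n_i$ used to form $c^r$. Call $(i,r)$ *late* if $n_{i,r}<r$. Line 4 gives

$$\#\{\text{late pairs}\}\le\sum_{i,r}(r-n_{i,r})\le\lambda NR.\tag{5}$$

A job with $w_j(\mathcal J)>0$ has a timestamp above $j-1$, so it uses a model $\theta^{r'}$ with $r'\ge j$. Thus each model that enters $c^r$ through client $i$ lies within $\gamma(r-n_{i,r})$ of $\theta^r$.

Define $Z_{i,j}=\sum_{\mathcal J}w_j(\mathcal J)\zeta(\mathcal J)$, summing over all started jobs of client $i$. In a completed block, the weights of delivered jobs sum to one and all other weights vanish. Smoothness therefore gives

$$\|e^r\|\le L\gamma+\|Y_r\|,\qquad Y_r:=\frac1N\sum_iZ_{i,n_{i,r}}.\tag{6}$$

Let $Z_{i,r}^-$ be the part of $Z_{i,r}$ contributed by jobs started in rounds with $r_t=r$. This condition is known when a job starts. If $(i,r)$ is not late, then $Z_{i,r}^-=Z_{i,r}$. Hence

$$Y_r=\frac1N\sum_iZ_{i,r}^--\frac1N\sum_{i:(i,r)\text{ late}}Z_{i,r}^-+\frac1N\sum_{i:(i,r)\text{ late}}Z_{i,n_{i,r}}.\tag{7}$$

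By Lemma A.2 and (4), each of

$$\mathbb E\sum_r\Big\|\sum_iZ_{i,r}^-\Big\|^2,\qquad\mathbb E\sum_{i,r}\|Z_{i,r}^-\|^2,\qquad\mathbb E\sum_{i,j}\|Z_{i,j}\|^2$$

is at most $V:=2NR\sigma^2/(KB)$.

We sum the norms in (7) over $r$, apply Cauchy–Schwarz on each sample path, and then take expectations. The first term contributes at most $\sqrt{RV}/N$. By (5), the second contributes at most $\sqrt{\lambda NRV}/N$.

For the third, let $k_{i,j}$ count the steps $r>j$ with $n_{i,r}=j$. Their lags $r-j$ are distinct positive integers, so they sum to at least $k_{i,j}^2/2$. By (5), $\sum_{i,j}k_{i,j}^2\le2\lambda NR$. The third term thus contributes at most

$$\frac1N\mathbb E\sum_{i,j}k_{i,j}\|Z_{i,j}\|\le\frac{\sqrt{2\lambda NRV}}N.$$

None of these bounds requires lateness to be independent of the noise. Together they give

$$\frac1R\sum_r\mathbb E\|Y_r\|\le\frac{\sqrt2\,\sigma}{\sqrt{NKB}}+\frac{(2+\sqrt2)\sigma}{\sqrt{KB\varphi(B)}}.\tag{8}$$

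### B.4. Combination

Lemma A.1, (6), and (8) imply (1).

For an independent scheduler, condition on the schedule. All weights and indices $n_{i,r}$ are then fixed, so Lemma A.2 applies directly to $Y_r$. The squared weights of one client in one block sum to at most one. Using (4) for pairs that are not late and (5) for late pairs,

$$\sum_r\mathbb E\|Y_r\|^2\le\frac{\sigma^2}{KN^2}\Big(\frac{2NR}B+\lambda NR\Big)\le\frac{3R\sigma^2}{NKB}.$$

With Lemma A.1 and (6), this gives (1) without its last term. ∎

## C. Proof of Theorem 4.1

### C.1. Upper Bounds

Take $\gamma=\epsilon/(10L)$, $R=\lceil40L\Delta/\epsilon^2\rceil$, and $B=\max\{256\nu/N,\ 28B_\varphi(\nu)\}$. Then $B\varphi(B)\ge28^2\nu$, and each term of (1) is at most $\epsilon/4$. For independent schedulers, take $B=\max\{1,256\nu/N\}$ instead. Theorem 3.1 gives both upper bounds.

### C.2. The Hard Instance

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $u_1,\dots,u_J\in\mathbb R^D$ be unit vectors. For $x=(x_1,\dots,x_J)\in\mathbb R^{JD}$, define $y_0=1$ and

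$$y_j=\frac{\langle u_j,x_j\rangle}{\sqrt{1+\|x_j\|^2}},\qquad H_j=-4\psi(y_{j-1})(1+y_j),\qquad\chi_j=1-\psi\Big(32\sum_{l\ge j}(y_l-\tfrac18)_+^2\Big).$$

Set $a_{ij}=N/\#\{i'\le N:i'\equiv j \bmod 2\}$ when $i\equiv j\bmod2$, and $a_{ij}=0$ otherwise. Then $0\le a_{ij}\le3$ and $\frac1N\sum_ia_{ij}=1$. When $K=1$, we also allow the identical-client choice $a_{ij}=1$. In both cases $a_{ij}=0$ for $j>J$.

For $\xi\sim\mathrm{Bernoulli}(q)$, let

$$G_i(x;\xi)=\frac12\|x\|^2+\sum_ja_{ij}\big[1+(\xi/q-1)\chi_j\big]H_j.$$

Its mean over samples and clients is $G(x)=\frac12\|x\|^2+\sum_jH_j$.

Let $G_i^m$ be obtained from $G_i$ by deleting the terms $j\ge m+2$ and deleting the summands $l>m$ inside every $\chi_j$. It depends only on $u_1,\dots,u_{m+1}$. It does not depend on $u_{m+1}$ if $\xi=0$ or $a_{i,m+1}=0$.

**Lemma C.1.** *There is an absolute constant $\ell\ge1$ with the following properties.*

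1. *Each $\mathbb E_\xi G_i(\cdot;\xi)$ is $\ell$-smooth, and $G(0)-\inf G\le8J$.*
2. *The gradient noise has norm at most $\ell|\xi/q-1|$.*
3. *If $y_l\le1/8$ for all $l>m$, then $\nabla G_i(x;\xi)=\nabla G_i^m(x;\xi)$.*
4. *If $y_J\le1/2$, then $\|\nabla G(x)\|\ge1/2$.*

*Proof.* (1) The function $y_j$ and its first two derivatives are bounded by absolute constants. The Hessian of $\sum_ja_{ij}H_j$ is therefore block tridiagonal with bounded blocks. The gap bound follows from $-8\le H_j\le0$.

(2) The product $\chi_jH_j$ and its gradient vanish unless $y_{j-1}>1/4$ and $\sum_{l\ge j}(y_l-1/8)_+^2<1/64$. The second condition forces $y_l<1/4$ for all $l\ge j$, so at most one $j$ satisfies both. For that $j$, the gradient of the inner sum has norm at most $1/4$. Hence $\sum_ja_{ij}\chi_jH_j$ has a bounded gradient.

(3) Every deleted term has zero value and zero gradient at $x$.

(4) Let $j$ be the first index with $y_j\le1/2$. Write $y=y_j$, $\kappa=\sqrt{1+\|x_j\|^2}$, and $z=x_j/\kappa$. Since $\psi(y_{j-1})=1$ and $\psi'\ge0$, the $j$th block of the gradient is

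$$v=\kappa z-\frac a\kappa(u_j-yz)\quad\text{for some }a\ge4.$$

There are three cases.

- If $\|x_j\|\le1$, then $\kappa\le\sqrt2$ and $y^2\le1/2$. Thus $\langle v,u_j\rangle=\kappa y-a(1-y^2)/\kappa\le-1/\sqrt2$.
- If $\|x_j\|>1$ and $y\le0$, then $\langle v,z\rangle\ge\kappa\|z\|^2$. Thus $\|v\|\ge\|x_j\|>1$.
- If $\|x_j\|>1$ and $0<y\le1/2$, the component of $v$ orthogonal to $u_j$ has norm at least $\kappa\sqrt{\|z\|^2-y^2}\ge1/\sqrt2$. ∎

Now set $\mu=8\epsilon$ and

$$F_i(\theta;\xi)=\frac{\ell\mu^2}LG_i\Big(\frac{L\theta}{\ell\mu};\xi\Big),\qquad J=\Big\lfloor\frac{L\Delta}{8\ell\mu^2}\Big\rfloor,\qquad q=\min\Big\{1,\Big(\frac{2\ell\mu}\sigma\Big)^{p'}\Big\}.\tag{9}$$

Here $p=p'=2$, except in Appendix D, and $q=1$ if $\sigma=0$. The noise vanishes when $q=1$. Otherwise we use $\|\xi/q-1\|_{L^p}\le2q^{-1/p'}$. By Lemma C.1, Assumptions 2.1–2.2 hold and the noise has $L^p$ norm at most $\sigma$. For a small enough constant $c$ in the theorem, $J\ge4$ and $J\asymp L\Delta/\epsilon^2$.

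Call a job *marked* if one of its samples equals $1$. Its probability $\pi$ of being marked satisfies, for $p=2$,

$$\pi\nu\le q\sigma^2/\epsilon^2\le256\ell^2.\tag{10}$$

Define levels by $m_1=0$ and

$$m_{t+1}=\max\big(\{m_t\}\cup\{m_{t'}+1:\text{a marked job started in round }t'\text{ is delivered in round }t\}\big).$$

**Lemma C.2.** *Suppose the schedule is a function of the samples only, and $\Pr(m_{T+1}<J)\ge1/2$. Take $D=\lceil128\log(6J(NKT+1))\rceil$. Then, for every algorithm, some choice of $u_1,\dots,u_J$ gives $\mathbb E\|\nabla f(\hat\theta)\|>\epsilon$.*

*Proof.* Draw the $u_j$ independently and uniformly from the sphere. Condition on the samples and the algorithm's seed, which fixes the schedule and the levels.

We assign an index to each query. In a job of client $i$ started at level $m$, the index is initially $m$. It becomes $m+1$ after a sample equal to $1$, provided $a_{i,m+1}\ne0$. The output has index $m_{T+1}$.

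Consider the modified run in which a query of index $k$ is answered using $G_i^k$. By induction, a query of index $k$ depends only on $u_1,\dots,u_k$, and the information delivered before round $t$ depends only on $u_1,\dots,u_{m_t}$. Indeed, a reply at index $m$ involves $u_{m+1}$ only if it raises the index. After that increase the job cannot learn $u_{m+2}$, because either $a_{i,m+2}=0$ or $K=1$.

For a fixed vector $z$ of norm at most one, the spherical cap bound gives $\Pr(\langle u_l,z\rangle>1/8)\le e^{-D/128}$. There are at most $NKT$ queries. So, with probability at least $5/6$, every query and the output satisfy $y_l\le1/8$ for all $l$ above their index. On this event the modified and actual runs coincide, by Lemma C.1(3).

With probability at least $1/3$, this event occurs and $m_{T+1}<J$. Lemma C.1(4) then gives $\|\nabla f(\hat\theta)\|\ge\mu/2=4\epsilon$. The expected norm, averaged over the directions, is at least $4\epsilon/3$. Hence some fixed directions have the required property. ∎

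### C.3. Three Schedules

Let $d_0=\lfloor\tau/4\rfloor$, so that $d_0\ge\tau/8$. A client's staleness never exceeds the combined duration of its current and previous jobs.

**Constant durations.** Let every job take $d_0$ rounds. This schedule is independent, and $\varphi(\tau_i^t/\tau)\le1/2$ throughout. We have $m_{T+1}\le T/d_0$. The level is also at most the number of delivered marked jobs, whose mean is at most $\pi NT/d_0$.

By Markov's inequality and Lemma C.2, every algorithm fails if $T<Jd_0$ or $T\le Jd_0/(2\pi N)$. With (10),

$$T^\star_{\rm ind}\ge c\tau J(1+\nu/N).\tag{11}$$

**One silent client.** Suppose $T\le\tau\varphi^{-1}(N)/2$. Let client $N$ deliver nothing, while the others deliver in every round. The left side of Assumption 2.3 is at most $\varphi(T/\tau)/N+\varphi(1/\tau)\le3/4$.

On $\mathbb R$, take noiseless losses $f_i(\theta)=L\theta^2/2$ for $i<N$ and $f_N(\theta)=L\theta^2/2\pm2N\epsilon\theta$. The gap is $2\epsilon^2/L\le\Delta$. The algorithm cannot observe the sign, and the average of $|L\hat\theta+2\epsilon|$ and $|L\hat\theta-2\epsilon|$ is at least $2\epsilon$. Hence

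$$T^\star_{\rm ind}\ge\tau\varphi^{-1}(N)/2.\tag{12}$$

**Slow marked jobs.** Put $B=B_\varphi(\nu)$ and $W=\lfloor c_1\tau B\rfloor$, where $c_1=2^{-15}\ell^{-2}$. We show that

$$T^\star_{\rm causal}\ge c\tau JB.\tag{13}$$

If $W\le d_0$, then $B$ is bounded by an absolute constant and (11) suffices. Otherwise $B>1$, so $B\varphi(B)=\nu$. Horizons $T<d_0$ were excluded by the first schedule, so let $d_0\le T<JW$.

Set $M=4\pi NT/d_0$. The first $\lfloor M\rfloor$ marked jobs, ordered by starting round and then by client, take $W$ rounds. All other jobs take $d_0$ rounds. This scheduler is causal and depends only on the samples.

A slow job and its successor occupy at most $2W$ rounds, with staleness at most $2W$. All other staleness values are at most $2d_0$. Therefore, on every sample path,

$$\frac1{NT}\sum_{t,i}\varphi(\tau_i^t/\tau)\le\frac12+\frac{2MW}{NT}\varphi(B)\le\frac12+64c_1\pi\nu\le1,$$

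where the last step uses (10).

Each client starts at most $\lceil T/d_0\rceil\le2T/d_0$ jobs. The expected number of marked jobs is thus at most $M/2$. With probability at least $1/2$, all of them are slow. On that event, induction gives $m_{t+1}\le\lfloor t/W\rfloor$, and so $m_{T+1}<J$. Lemma C.2 proves (13).

Since $T^\star_{\rm causal}\ge T^\star_{\rm ind}$, inequalities (11)–(13) give both lower bounds. ∎

## D. Proof of Theorem 4.3

**Lower bound.** Use instance (9) with $a_{ij}=1$ for $j\le J$. The scheduler works in cycles. While some running job is unmarked, it delivers one such job per round. Once all $N$ running jobs are marked, it delivers exactly those $N$ jobs over the next $N$ rounds, and then begins a new cycle.

The $N$ marked jobs of a cycle all start before any of them is delivered. Each cycle therefore raises the level by at most one, and reaching level $J$ requires starting at least $JN$ marked jobs.

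At most $T+N$ jobs start by round $T$, and each is marked with conditional probability $q$. Thus

$$\Pr(m_{T+1}\ge J)\le\frac{q(T+N)}{JN}\le\frac12\qquad\text{whenever }T\le\frac{JN}{4q}.$$

Lemma C.2 and $1/q\ge c(1+(\sigma/\epsilon)^{p'})$ give the lower bound.

**Upper bound.** Fix an integer $m\ge N$. In stage $r$, send out $\theta^r$ until $m$ jobs started in this stage have been delivered. Then take a normalized step along their average.

A stage lasts at most $2m$ rounds and starts at most $2m$ jobs, of which at most $N$ are undelivered when it ends. Write the delivered noise as the noise of all started jobs minus that of the undelivered jobs. Lemma A.2 bounds the first sum. Hölder's inequality bounds the second by $N^{1/p'}(\sum_{\text{started}}\|\zeta\|^p)^{1/p}$, with the usual interpretation for $p=\infty$. Hence

$$\mathbb E\|e^r\|\le\frac\sigma m\Big(\sqrt{2m}+N^{1/p'}(2m)^{1/p}\Big)\le\sigma\sqrt{\frac2m}+2\sigma\Big(\frac Nm\Big)^{1/p'}.$$

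This is at most $\epsilon/4$ for $m=\lceil C(N+N(\sigma/\epsilon)^{p'}+\sigma^2/\epsilon^2)\rceil$. Take $\gamma=\epsilon/(2L)$ and $R=\lceil8L\Delta/\epsilon^2\rceil$, and output a uniformly random element of $\theta^1,\dots,\theta^R$. Lemma A.1 gives $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ within $2mR$ rounds. ∎
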